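# A SQUARE-ROOT THRESHOLD FOR PARAMETER STEP-BASED EXPLORATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parameter step-based exploration (PSBE) trains a deterministic controller by redrawing a Gaussian perturbation of its $d$ parameters, of scale $\sigma$, at every step. The resulting objective $J_\sigma$ is differentiable however rough the controller is. We ask for which controllers its gradient can be trusted. As a reference we use $\bar J_\sigma$, the Gaussian convolution of the deterministic return, which corresponds to one perturbation per episode. For a continuous controller with modulus of continuity $\omega$ in its parameters, we prove that $\nabla J_\sigma-\nabla\bar J_\sigma$ vanishes as $\sigma\to0$, uniformly over Lipschitz Markov Decision Processes (MDPs), **if and only if $\omega(t)=o(\sqrt t)$**. Sufficiency follows from a dimension-free bound $O(\omega(\sigma)^2/\sigma)$ with optimal dependence on the horizon. This bound extends deterministic-policy stationarity for PSBE from the smooth to the Lipschitz regime, and improves the smooth gradient discrepancy from $O(d^{3/2}\sigma)$ to $O(\sqrt d\,\sigma)$. Necessity holds for each individual controller, already in four-state MDPs where all parameters have the same deterministic return. Finally, we give explicit examples in which resampling creates a false local maximum at every small exploration scale.

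## 1 INTRODUCTION

Many controllers that one would like to tune by reinforcement learning are not differentiable in their parameters. They saturate, switch between rules, or take square roots of an error signal, as in second-order sliding-mode control (Levant, 1993). Gaussian parameter noise makes them trainable by replacing the deterministic return $J_D$ with a differentiable surrogate. This is useful only if stationarity of the surrogate says something about $J_D$.

**Episode-based exploration** holds one perturbation for a whole episode (Sehnke et al., 2010; Salimans et al., 2017). Its objective is the convolution $\bar J_\sigma(\theta)=\mathbb E[J_D(\theta+\sigma u)]$, with $u\sim\mathcal N(0,I_d)$. For Lipschitz $J_D$, convolution averages nearby gradients and creates no false stationary points in the limit $\sigma\to0$ (Ermoliev et al., 1995; Lin et al., 2022). **Step-based exploration** redraws the perturbation at each decision (Lei et al., 2025; Anonymous, 2026). It is compatible with temporal-difference critics, but its objective $J_\sigma$ is not a convolution of $J_D$.

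The closest work is Anonymous (2026). It shows that $J_\sigma$ is always differentiable, and that $|J_\sigma-J_D|=O(\sqrt d\,\sigma)$ under Lipschitz assumptions. It relates the gradients only when both the MDP and the controller are smooth. Montenegro et al. (2024) prove first-order value bounds for episode-based and action-based noise, and Na & Lee (2026) do so for an action-smoothed Bellman equation. It is known that smoothing each step of a system differs from smoothing it end to end (arXiv:2612.22624), and that stagewise treatment of nonsmooth maps can create spurious dynamics or critical points (Jeffrey & Simpson, 2013; Bolte & Pauwels, 2020). These works do not identify the nonsmooth controllers for which step-based gradients are reliable.

We study the **resampling gap** $\nabla J_\sigma-\nabla\bar J_\sigma$, which is defined even when $\nabla J_D$ is not. The upper bound starts from the familiar second-order remainder in the performance difference lemma (Kakade & Langford, 2002; Schulman et al., 2015). We treat it as a commutator between mollification and multiplication, an idea due to Constantin et al. (1994). A likelihood-ratio inequality then removes all dimension factors. The converse must handle an arbitrary controller rather than a chosen counterexample. It rests on a rigidity lemma: along a short path of distributions, the mean cannot move unless some covariance moves.

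**Contributions.** Write $H=1/(1-\gamma)$ for the effective horizon. Reward and Lipschitz constants are suppressed here.

- **Dimension-free comparison.** In every Lipschitz MDP, $|J_\sigma-\bar J_\sigma|+\sigma\|\nabla J_\sigma-\nabla\bar J_\sigma\|=O(H^2\omega(\sigma)^2)$. For Lipschitz controllers this is $O(H^2\sigma^2)$, and both exponents are optimal.
- **Stationarity without smoothness.** In the Lipschitz regime, approximate stationarity of $J_\sigma$ implies approximate Goldstein stationarity of $J_D$. In the smooth regime, $\|\nabla J_\sigma-\nabla J_D\|=O(\sqrt d\,\sigma)$ at fixed horizon.
- **An exact characterization.** For every continuous controller, the worst-case resampling gap is equivalent to its squared $1/2$-Hölder seminorm at small scales. It vanishes exactly when $\omega(t)=o(\sqrt t)$.
- **False optima.** A square-root controller in a smooth MDP can trap gradient flow on $J_\sigma$ for all small $\sigma$. So can a clipped linear controller when the dynamics are deterministic.

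We also give two ways to recover a vanishing gap below the threshold. All results concern the exact objectives and are independent of the choice of critic.

## 2 PRELIMINARIES

### 2.1 Markov Decision Process

Let $\mathcal M=(\mathcal S,\mathcal A,P,r,\gamma,P_0)$ be a discounted MDP with $\mathcal A\subseteq\mathbb R^{d_a}$ and rewards in $[0,R_{\max}]$. The transition density $P(s'|s,a)$ is taken with respect to a σ-finite measure $\lambda$, which is counting measure when $\mathcal S$ is finite. For a policy $\pi$, we write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for its value, action-value and advantage functions. Its discounted visitation distribution is $d^\pi=(1-\gamma)\sum_t\gamma^t\,\mathbb P(s_t\in\cdot)$.

A *controller* is a jointly measurable map $(\theta,x)\mapsto\mu_\theta(x)\in\mathcal A$, with parameter $\theta\in\mathbb R^d$ and input $x\in\mathcal X$. So that one controller can be run in different MDPs, each MDP comes with a measurable input map $x:\mathcal S\to\mathcal X$, such as the identity or a feature map. We abbreviate $\mu_\theta(x(s))$ to $\mu_\theta(s)$.

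The letters $c,C$ denote positive universal constants that may change from line to line. The norm $\|\cdot\|_2$ is the $L^2$ norm over $u\sim\mathcal N(0,I_d)$.

### 2.2 Problem Formulation and Core Idea

The policy $\pi^{\theta,\sigma}$ plays $\mu_{\theta+\sigma u}(s)$ with a fresh $u$ at each step. The three objectives are

$$J_D(\theta)=\mathbb E_{P_0}[V^{\mu_\theta}],\qquad J_\sigma(\theta)=\mathbb E_{P_0}[V^{\pi^{\theta,\sigma}}],\qquad \bar J_\sigma(\theta)=\mathbb E_u[J_D(\theta+\sigma u)].$$

We want to know when the quantity

$$e_\sigma=\sup_\theta\|\nabla J_\sigma(\theta)-\nabla\bar J_\sigma(\theta)\|$$

tends to zero.

Fix $\theta$ and $\sigma$. Put $\pi=\pi^{\theta,\sigma}$, $A_u(s)=A^\pi(s,\mu_{\theta+\sigma u}(s))$ and $d^u=d^{\mu_{\theta+\sigma u}}$. We use the zeroth-order policy gradient formula (Lei et al., 2025, Theorem 1; Anonymous, 2026, Proposition 2), which needs no regularity:

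$$\nabla J_\sigma(\theta)=\frac H\sigma\,\mathbb E_{s\sim d^\pi,\,u}[A_u(s)\,u].\tag{1}$$

One remainder controls both the value gap and the gradient gap (proof in Appendix A).

**Proposition 1.** *Let*

$$\mathcal R(u)=J_D(\theta+\sigma u)-J_\sigma(\theta)-H\,\mathbb E_{d^\pi}[A_u].\tag{2}$$

*Then $\mathcal R(u)=H(\mathbb E_{d^u}[A_u]-\mathbb E_{d^\pi}[A_u])$, and*

$$|J_\sigma(\theta)-\bar J_\sigma(\theta)|^2+\sigma^2\|\nabla J_\sigma(\theta)-\nabla\bar J_\sigma(\theta)\|^2\le\|\mathcal R\|_2^2.$$

**Key Insight: Resampling Is a Second-Order Effect.** The remainder pairs an advantage with a change in the state distribution. Each factor is about as large as the change in the action, and differentiation costs one factor $1/\sigma$. This suggests that the gap vanishes when the action moves by much less than $\sqrt\sigma$. We prove that this condition is both sufficient and necessary.

## 3 FUNDAMENTAL ASSUMPTIONS

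Our assumption on the environment is that of Montenegro et al. (2024) and Anonymous (2026), written so that the density may vanish.

**Assumption 1 (Lipschitz MDP).** There are $L_P>0$ and $L_r\ge0$ such that, for all $s,s',a,a'$,

$$P(s'|s,a)\le e^{L_P\|a-a'\|}P(s'|s,a'),\qquad |r(s,a)-r(s,a')|\le L_r\|a-a'\|.$$

The first condition gives

$$P(s'|s,a)-P(s'|s,a')\le L_P\|a-a'\|\,P(s'|s,a).\tag{3}$$

Hence every $Q^\pi(s,\cdot)$ is Lipschitz with constant $L_Q=L_r+HR_{\max}L_P$.

We describe the controller by its modulus of continuity,

$$\omega(t)=\sup\{\|\mu_\theta(x)-\mu_{\theta'}(x)\|:\ x\in\mathcal X,\ \|\theta-\theta'\|\le t\}.$$

Subdividing a segment shows that $\omega(zt)\le(1+z)\omega(t)$ for $z\ge0$.

The *Lipschitz regime* is Assumption 1 together with $\omega(t)\le L_\mu t$. There, the performance difference lemma shows that $J_D$ is $HL_QL_\mu$-Lipschitz. The *smooth regime* also requires Lipschitz gradients of $\log P$ and $r$ in the action, and of $\mu$ in the parameter. There, $\nabla J_D$ is Lipschitz with a constant independent of $d$ (Montenegro et al., 2024).

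## 4 MAIN THEORY

### 4.1 Resampling Discrepancy Bounds

We first bound the effect of resampling. Proofs for Sections 4.1 and 4.2 are in Appendix A.

**Theorem 2 (Comparison).** *Under Assumption 1, for every controller, every $\theta$ and every $\sigma>0$,*

$$|J_\sigma(\theta)-\bar J_\sigma(\theta)|+\sigma\|\nabla J_\sigma(\theta)-\nabla\bar J_\sigma(\theta)\|\le CK\,\omega(\sigma)^2,$$

*where $K=R_{\max}L_P^2H^2+L_rL_PH^{3/2}$.*

**Proposition 3 (Tightness).** *For every integer $H\ge2$, there is an MDP with $R_{\max}=L_P=1$ and $L_r=0$ in which the controller $\mu_\theta=\theta\in\mathbb R$ satisfies, for all small enough $\sigma$,*

$$|J_\sigma(0)-\bar J_\sigma(0)|\ge cH^2\sigma^2,\qquad |J_\sigma'(0)-\bar J_\sigma'(0)|\ge cH^2\sigma.$$

**Remark 1.** In the Lipschitz regime, the earlier value bounds give only $|J_\sigma-\bar J_\sigma|=O(\sqrt d\,\sigma)$. Theorem 2 gives $O(\sigma^2)$, with no dependence on $d$ or $d_a$. Thus, if one draws $u$ once and deploys the deterministic policy $\mu_{\theta+\sigma u}$, its expected return matches the training return to second order.

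### 4.2 Stationarity of the Deterministic Policy

Let $\partial_\delta J_D(\theta)$ be the Goldstein subdifferential: the closed convex hull of the gradients of $J_D$ at its points of differentiability within distance $\delta$ of $\theta$. When $J_D$ is Lipschitz near $\theta$, its Clarke subdifferential is $\partial J_D(\theta)=\bigcap_{\delta>0}\partial_\delta J_D(\theta)$.

**Corollary 4.** *Under Assumption 1, we have $e_\sigma\le CK\omega(\sigma)^2/\sigma$, and the following hold.*

1. *If $J_D$ is $G$-Lipschitz, $z\ge0$ and $\delta\ge(\sqrt d+z)\sigma$, then*
$$\operatorname{dist}\big(\nabla J_\sigma(\theta),\partial_\delta J_D(\theta)\big)\le e_\sigma+2Ge^{-z^2/2}.$$
2. *If $\nabla J_D$ is $L_2$-Lipschitz, then $\|\nabla J_\sigma(\theta)-\nabla J_D(\theta)\|\le e_\sigma+L_2\sqrt d\,\sigma$.*
3. *Suppose $e_\sigma\to0$. If $\sigma_n\to0$, $\theta_n\to\theta$, $\nabla J_{\sigma_n}(\theta_n)\to0$ and $J_D$ is Lipschitz near $\theta$, then $0\in\partial J_D(\theta)$.*

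**Remark 2.** In the Lipschitz regime $e_\sigma=O(\sigma)$, so Part 1 transfers any stationarity guarantee for $J_\sigma$ to the deployed policy $\mu_\theta$.

Part 2 improves Proposition 4 of Anonymous (2026) by a factor $d$. A squared gradient norm of order $\varepsilon$ now permits $\sigma\asymp\sqrt{\varepsilon/d}$. The bound $O(d\sigma^{-2}\varepsilon^{-2})$ stated there then gives $O(d^2\varepsilon^{-3})$ transitions instead of $O(d^4\varepsilon^{-3})$, up to critic error. This is the order Vemula et al. (2019) obtain for episode-based search. None of our proofs uses that sample bound.

### 4.3 The Square-Root Threshold

Let $\mathfrak M$ be the class of MDPs satisfying Assumption 1 with $\gamma=1/2$ and $R_{\max}=L_P=L_r=1$. For a fixed controller, define

$$\Gamma(\sigma)=\sup_{\mathcal M\in\mathfrak M}\ \sup_{0<\varsigma\le\sigma}e_\varsigma,\qquad \Omega(\sigma)=\sup_{0<t\le\sigma}\frac{\min\{\omega(t),1\}^2}{t}.$$

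The first is the worst resampling gap at scales up to $\sigma$. The second is a squared $1/2$-Hölder seminorm and involves no MDP. Both may be infinite. Proofs for this subsection are in Appendix B.

**Theorem 5 (Characterization).** *For every controller that is continuous in $\theta$, and every $\sigma>0$,*

$$\frac c{\sqrt d}\,\Omega(\sigma)\le\Gamma(\sigma)\le C\,\Omega(\sigma).$$

*In particular, $\Gamma(\sigma)\to0$ as $\sigma\to0$ if and only if $\omega(t)=o(\sqrt t)$.*

The lower bound uses the following MDPs. Fix an input $x$ and a 1-Lipschitz function $f:\mathcal A\to[-1,1]$. The MDP $\mathcal M_f\in\mathfrak M$ has four states, all with input $x$.

- The initial state pays $(1-f(a)^2)/8$ and moves to $s_\pm$ with probability $1/2\pm f(a)/4$.
- The states $s_\pm$ pay $(1\pm f(a))/2$ and move to an absorbing state with zero reward.

If the first two actions are $a_0$ and $a_1$, the expected return is $\frac38+\frac18\big(f(a_0)f(a_1)-f(a_0)^2\big)$. Therefore

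$$J_D\equiv\bar J_\sigma\equiv\tfrac38,\qquad J_\sigma(\theta)=\tfrac38-\tfrac18\operatorname{Var}_u\big[f(\mu_{\theta+\sigma u}(x))\big].\tag{4}$$

All parameters are equally good at deployment, so the entire gradient of $J_\sigma$ is caused by resampling.

In Theorem 5, the worst MDP may depend on the scale. The next result removes this dependence.

**Theorem 6 (A single MDP suffices).** *Suppose that, for some input $x$, the map $\theta\mapsto\mu_\theta(x)$ is bounded and continuous, and its modulus is not $o(\sqrt t)$. Then there is one MDP $\mathcal M_f$ in which $J_D$ is constant and*

$$\limsup_{\sigma\to0}\ \sup_\theta\|\nabla J_\sigma(\theta)\|>0.$$

Consequently, a bounded continuous controller with finitely many inputs has $e_\sigma\to0$ in each Lipschitz MDP if and only if $\omega(t)=o(\sqrt t)$.

### 4.4 Controllers Below the Threshold

The MDPs $\mathcal M_f$ show the controller the same input twice. When the states are spread out, an averaged modulus is enough (proof in Appendix C).

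**Proposition 7.** *Suppose Assumption 1 holds, $\lambda$ is a probability measure, and $P_0$ and all $P(\cdot|s,a)$ have densities at most $M$. Let*

$$\omega_1(t)=\sup_{\|\theta-\theta'\|\le t}\int\|\mu_\theta(s)-\mu_{\theta'}(s)\|\,\lambda(\mathrm ds).$$

*Then $e_\sigma\le C\,d\,H^2M^2L_PL_Q\,\omega_1(\sigma)^2/\sigma$.*

For example, let $\lambda$ be uniform on $[-1,1]^{d+1}$ and let $\mu_\theta(s)=\operatorname{sign}(s^0+\langle\theta,s^{1:d}\rangle)$. This controller is discontinuous, but $\omega_1(t)\le t$. Hence $e_\sigma=O(d\sigma)$. The performance difference lemma shows that $J_D$ is Lipschitz, so Corollary 4 applies.

**Remark 3.** One can also change the exploration scheme. Add a second Gaussian perturbation, of scale $\tau$, that is held for the whole episode. The objective becomes $\mathbb E[J_\sigma(\theta+\tau u)]$. By the value bound in Theorem 2, its gradient is within $CK\omega(\sigma)^2/\tau$ of $\nabla\bar J_{\sqrt{\sigma^2+\tau^2}}$. With $\tau=\omega(\sigma)+\sigma$, this gap vanishes for every uniformly continuous controller.

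## 5 EXAMPLES

We now show that a nonvanishing gap can change the outcome of optimization. Let $d=1$ and $\mathcal A=[-1,1]$, and write $[\theta]$ for $\theta$ clipped to $[-1,1]$. The proof is in Appendix C.

**Proposition 8 (False optima).** *In each setting below, there are an MDP and a constant $\beta>0$ such that $J_D(\theta)=J_D(0)+\beta[\theta]$, while $J_\sigma$ has a local maximum in $(-32\sigma,0)$ for every $\sigma\le1/64$.*

1. *The controller is $\mu_\theta=\operatorname{sign}(\theta)\sqrt{|[\theta]|}$, and the MDP satisfies Assumption 1 and is smooth in the action.*
2. *The controller is $\mu_\theta=[\theta]$, the dynamics are deterministic and affine, and the reward is piecewise linear and Lipschitz.*

Start from any $\theta\le-1/2$. Gradient flow on $\bar J_\sigma$ reaches the optimal set $[1,\infty)$ in finite time, because $\bar J_\sigma'>0$ everywhere. Gradient flow on $J_\sigma$ never reaches $0$. It loses at least half the range of $J_D$, however small $\sigma$ is.

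The first example shows that smoothness of the environment does not move the threshold. The second shows that Assumption 1 cannot be replaced by Lipschitz continuity of deterministic dynamics. The barriers have height of order $\sigma$, so noisy updates with large enough steps may cross them. We make no claim about escape times.

## AI USE STATEMENT

This paper was produced by an AI system. Its claims rest on the proofs below, and no numerical experiments were run.

## REFERENCES

Anonymous. Parameter step-based exploration for learning deterministic policies. Submitted to ICLR 2027, 2026.

arXiv:2612.22624. Unbiased first-order randomized smoothing for differentiable simulators. Preprint, 2026.

J. Bolte and E. Pauwels. A mathematical model for automatic differentiation in machine learning. In *NeurIPS*, 2020.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

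P. Constantin, W. E, and E. S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Communications in Mathematical Physics*, 165, 1994.

Y. M. Ermoliev, V. I. Norkin, and R. J.-B. Wets. The minimization of semicontinuous functions: mollifier subgradients. *SIAM Journal on Control and Optimization*, 33(1), 1995.

M. R. Jeffrey and D. J. W. Simpson. Non-Filippov dynamics arising from the smoothing of nonsmooth systems, and its robustness to noise. arXiv:1310.8328, 2013.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

Y. Lei, Y. Lyu, G. Zhan, T. Zhang, J. Li, J. Chen, S. E. Li, and S. Zheng. Zeroth-order actor-critic: an evolutionary framework for sequential decision problems. *IEEE Transactions on Evolutionary Computation*, 29(2), 2025.

A. Levant. Sliding order and sliding accuracy in sliding mode control. *International Journal of Control*, 58(6), 1993.

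T. Lin, Z. Zheng, and M. I. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. In *NeurIPS*, 2022.

A. Montenegro, M. Mussi, A. M. Metelli, and M. Papini. Learning optimal deterministic policies with stochastic policy gradients. In *ICML*, 2024.

H. Na and D. Lee. Soft deterministic policy gradient with Gaussian smoothing. arXiv:2605.06228, 2026.

T. Salimans, J. Ho, X. Chen, S. Sidor, and I. Sutskever. Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864, 2017.

J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz. Trust region policy optimization. In *ICML*, 2015.

F. Sehnke, C. Osendorfer, T. Rückstieß, A. Graves, J. Peters, and J. Schmidhuber. Parameter-exploring policy gradients. *Neural Networks*, 23(4), 2010.

A. Vemula, W. Sun, and J. A. Bagnell. Contrasting exploration in parameter and action space: a zeroth-order optimization perspective. In *AISTATS*, 2019.

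## APPENDIX A

### A.1 Proof of Proposition 1

The performance difference lemma (Kakade & Langford, 2002) states that

$$J_D(\theta+\sigma u)-J_\sigma(\theta)=H\,\mathbb E_{d^u}[A_u].$$

This proves the first claim. Next, $\mathbb E_u[A_u(s)]=0$ for every $s$, and $\nabla\bar J_\sigma(\theta)=\sigma^{-1}\mathbb E[J_D(\theta+\sigma u)u]$. Together with (1) and (2), these give

$$\mathbb E[\mathcal R(u)]=\bar J_\sigma(\theta)-J_\sigma(\theta),\qquad \mathbb E[\mathcal R(u)u]=\sigma\big(\nabla\bar J_\sigma(\theta)-\nabla J_\sigma(\theta)\big).$$

The functions $1,u_1,\dots,u_d$ are orthonormal, so Bessel's inequality proves the second claim. ∎

### A.2 Proof of Theorem 2

We may assume $\omega(\sigma)<\infty$. By Proposition 1, it suffices to show $\|\mathcal R\|_2\le CK\omega(\sigma)^2$. Let $P_u,r_u$ be the kernel and reward under $\mu_{\theta+\sigma u}$. Their averages $\bar P,\bar r$ over $u$ are the kernel and reward under $\pi$. Thus

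$$A_u=r_u-\bar r+\gamma(P_u-\bar P)V^\pi.$$

**Rewards as coin flips.** Fix $B\ge R_{\max}$. Given $(s,a)$, let $y\in\{0,1\}$ have mean $\frac14+\frac{r(s,a)}{2B}$. This mean lies in $[\frac14,\frac34]$, so both log-probabilities of $y$ are $(2L_r/B)$-Lipschitz in $a$. Let $p_u(y|s)$ be the law of $y$ under $\mu_{\theta+\sigma u}$, and let $\bar p=\mathbb E_u[p_u]$.

For each $t$, consider the vector $(s_0,\dots,s_t,y_t)$. Write $\bar{\mathbb E}$ for expectation over this vector under $\pi$, with $u$ fixed. Its likelihood ratio under $\mu_{\theta+\sigma u}$, relative to $\pi$, is $\prod_{i=0}^t\ell_{t,i}$, where

$$\ell_{t,i}=\frac{P_u(s_{i+1}|s_i)}{\bar P(s_{i+1}|s_i)}\quad(i<t),\qquad \ell_{t,t}=\frac{p_u(y_t|s_t)}{\bar p(y_t|s_t)}.$$

Assumption 1 makes the two laws mutually absolutely continuous. Each factor, and the product, has $\bar{\mathbb E}$-mean one. Moreover,

$$J_D(\theta+\sigma u)-J_\sigma(\theta)=2B\sum_{t\ge0}\gamma^t\,\bar{\mathbb E}\Big[\Big(\prod_{i=0}^t\ell_{t,i}-1\Big)y_t\Big].$$

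**The linear terms.** For the last factor,

$$2B\,\bar{\mathbb E}[(\ell_{t,t}-1)y_t]=\bar{\mathbb E}[(r_u-\bar r)(s_t)].$$

For $i<t$, we have $2B\,\bar{\mathbb E}[(\ell_{t,i}-1)y_t]=\bar{\mathbb E}[(\ell_{t,i}-1)\bar r(s_t)]$. Multiplying by $\gamma^t$ and summing over $t>i$ gives

$$\gamma^{i+1}\,\bar{\mathbb E}\big[((P_u-\bar P)V^\pi)(s_i)\big].$$

All sums converge absolutely, since $\bar{\mathbb E}|\ell_{t,i}-1|\le2$. The linear terms therefore add up to $H\,\mathbb E_{d^\pi}[A_u]$. By (2),

$$\mathcal R(u)=2B\sum_{t\ge0}\gamma^t\,\bar{\mathbb E}[W_ty_t],\qquad W_t=\prod_{i=0}^t\ell_{t,i}-1-\sum_{i=0}^t(\ell_{t,i}-1).$$

**A one-sided bound.** Let $\psi(z)=e^z-1-z\ge0$. Since $\prod_i\ell_{t,i}\ge1+\sum_i\log\ell_{t,i}$,

$$W_t\ge-\sum_{i=0}^t\psi(\log\ell_{t,i}).$$

Also $\bar{\mathbb E}W_t=0$, so the positive and negative parts of $W_t$ have the same mean. Because $y_t\in\{0,1\}$, it follows that

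$$|\bar{\mathbb E}[W_ty_t]|\le\bar{\mathbb E}[(-W_t)_+]\le\sum_{i=0}^tk_{t,i}(u),$$

where

$$k_{t,i}(u)=\bar{\mathbb E}[\psi(\log\ell_{t,i})]=-\bar{\mathbb E}[\log\ell_{t,i}].\tag{5}$$

**Averaging over $u$.** Fix the trajectory and let $F(u)=\log\ell_{t,i}$. Then

$$\mathbb E_ue^{F}=1,\qquad |F(u)-F(u')|\le\kappa(1+\|u-u'\|).$$

Here $\kappa=L_P\omega(\sigma)$ for $i<t$, and $\kappa=2L_r\omega(\sigma)/B$ for $i=t$.

The law defining $\bar{\mathbb E}$ does not depend on $u$. Apply Minkowski's inequality to the first expression in (5) if $\kappa\le1$, and to the second if $\kappa>1$. In both cases, Lemma 10 gives $\|k_{t,i}\|_2\le C\kappa^2$. Hence

$$\|\mathcal R\|_2\le CB\,\omega(\sigma)^2\sum_{t\ge0}\gamma^t\Big(tL_P^2+\frac{L_r^2}{B^2}\Big)\le C\omega(\sigma)^2\Big(BL_P^2H^2+\frac{L_r^2H}{B}\Big).$$

Choose $B=R_{\max}+L_r/(L_P\sqrt H)$. ∎

### A.3 Proof of Proposition 3

Let $n=H$, $\gamma=1-1/n$ and $\phi(a)=\frac12\min\{a_+,1\}$. The state records the time and the position $S$ of a walk started at zero. During the first $n$ steps, the reward is zero and $S$ moves by $\pm1$ with probability $(1\pm\phi(a))/2$. The state then freezes and pays $(1+\cos(S/\sqrt n))/2$ at every step. This MDP has the stated constants.

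Put $\vartheta=n^{-1/2}$. If the increments are independent with mean $z$, the return is

$$F(z)=\frac{n\gamma^n}2\Big(1+\operatorname{Re}(\cos\vartheta+\mathrm iz\sin\vartheta)^n\Big)=F(0)-b_nz^2+O_n(z^4),$$

where

$$b_n=\frac{n\gamma^n}2\binom n2\cos^{n-2}\vartheta\,\sin^2\vartheta\ge cn^2.$$

The inequality uses $\gamma^n\ge1/4$, $\cos^n\vartheta\ge1/2$ and $\sin\vartheta\ge2\vartheta/\pi$.

With $Z=\phi(\theta+\sigma u)$, we have $J_\sigma=F(\mathbb EZ)$ and $\bar J_\sigma=\mathbb EF(Z)$. Since $F$ is an even polynomial, at $\theta=0$ we get

$$J_\sigma-\bar J_\sigma=b_n\operatorname{Var}Z+O_n(\sigma^4),\qquad J_\sigma'-\bar J_\sigma'=b_n\,\partial_\theta\operatorname{Var}Z+O_n(\sigma^3).$$

Finally, as $\sigma\to0$,

$$\operatorname{Var}Z\sim\frac{\sigma^2}8\Big(1-\frac1\pi\Big),\qquad \partial_\theta\operatorname{Var}Z\sim\frac\sigma{4\sqrt{2\pi}}.\qquad∎$$

### A.4 Proof of Corollary 4

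The bound on $e_\sigma$ is Theorem 2. For Parts 1 and 2, we use $\nabla\bar J_\sigma(\theta)=\mathbb E[\nabla J_D(\theta+\sigma u)]$.

For Part 1, the conditional mean of this gradient on the event $\sigma\|u\|\le\delta$ lies in $\partial_\delta J_D(\theta)$. By Gaussian concentration, the complementary event has probability at most $e^{-z^2/2}$. Conditioning therefore changes the mean by at most $2Ge^{-z^2/2}$.

Part 2 follows from $\mathbb E\|u\|\le\sqrt d$.

For Part 3, take a bounded Lipschitz function $\tilde J$ that agrees with $J_D$ on a ball of radius $2\rho$ around $\theta$. At $\theta_n$, the gradients of their Gaussian convolutions differ by

$$O\big(\sigma_n^{-1}\,\mathbb P(\|u\|>\rho/\sigma_n)^{1/2}\big),$$

which tends to zero. Fix $\delta<\rho$. For large $n$, we have $\partial_{\delta/2}\tilde J(\theta_n)\subseteq\partial_\delta J_D(\theta)$. The argument of Part 1, applied to $\tilde J$, then gives $\operatorname{dist}(\nabla J_{\sigma_n}(\theta_n),\partial_\delta J_D(\theta))\to0$. Thus $0\in\partial_\delta J_D(\theta)$ for every small $\delta$. ∎

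## APPENDIX B

Let $h:\mathbb R^d\to[0,1]$ be continuous, and write $X=h(\theta+\sigma u)$. For Lipschitz functions $f,g$ on $[0,1]$, differentiating the Gaussian density gives

$$T_{\theta,\sigma}(f,g):=\nabla_\theta\operatorname{Cov}(f(X),g(X))=\frac1\sigma\,\mathbb E\big[(f(X)-\mathbb Ef(X))(g(X)-\mathbb Eg(X))\,u\big].\tag{6}$$

Let $\mathcal L$ be the set of 1-Lipschitz functions on $[0,1]$ that vanish at $0$. Define

$$N_\sigma(f)=\sup_\theta\|T_{\theta,\sigma}(f,f)\|.$$

**Lemma 9.** *Suppose $N_\varsigma(f)\le N$ for all $f\in\mathcal L$ and all $\varsigma\le\sigma$. Then, whenever $\|\theta-\theta'\|\le\sigma$,*

$$|h(\theta)-h(\theta')|^2\le C\sqrt d\,N\|\theta-\theta'\|.$$

*Proof.* Fix $\varsigma\le\sigma$ and let $h_\varsigma(\theta)=\mathbb E\,h(\theta+\varsigma u)$. We have

$$\operatorname{Cov}(f,g)=\operatorname{Var}\tfrac{f+g}2-\operatorname{Var}\tfrac{f-g}2,$$

and covariances ignore additive constants. So, at scale $\varsigma$, the covariance of any two 1-Lipschitz functions is $2N$-Lipschitz in $\theta$.

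Let $\theta$ run along a segment of length at most $\varsigma$. The laws of $h(\theta+\varsigma u)$ vary continuously in total variation. Their pairwise distances are at most those of the underlying Gaussians, hence at most $1/\sqrt{2\pi}<1/2$. Lemma 11, with $\eta=2N\varsigma$, shows that $h_\varsigma$ varies by at most $C\sqrt{N\varsigma}$ on the segment. Subdividing longer segments gives

$$|h_\varsigma(\theta)-h_\varsigma(\theta')|\le C\sqrt{N\varsigma}\,\Big(1+\frac{\|\theta-\theta'\|}\varsigma\Big).\tag{7}$$

Since $h_{2\varsigma}(\theta)=\mathbb E\,h_\varsigma(\theta+\sqrt3\,\varsigma u)$, (7) implies $\|h_{2\varsigma}-h_\varsigma\|_\infty\le C\sqrt{dN\varsigma}$. Sum this over the scales $\varsigma/2,\varsigma/4,\dots$. The convolutions converge pointwise to $h$, so

$$\|h_\varsigma-h\|_\infty\le C\sqrt{dN\varsigma}.$$

Combine this bound with (7) at $\varsigma=\|\theta-\theta'\|/\sqrt d$. ∎

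### B.1 Proof of Theorem 5

**Upper bound.** If $\omega(\varsigma)\le1$, Theorem 2 gives $e_\varsigma\le C\omega(\varsigma)^2/\varsigma$. Otherwise, we use $|\mathcal R|\le2H^2R_{\max}=8$ in Proposition 1 to get $e_\varsigma\le8/\varsigma$.

**Lower bound.** Assume $\Gamma(\sigma)<\infty$. Fix an input $x$ and parameters $\theta_0,\theta_1$ with $\|\theta_0-\theta_1\|\le t\le\sigma$. Put

$$\chi(a)=\min\{\|a-\mu_{\theta_0}(x)\|,1\},\qquad h(\theta)=\chi(\mu_\theta(x)).$$

For $f\in\mathcal L$, equation (4) applied to $\mathcal M_{f\circ\chi}$ gives $N_\varsigma(f)\le8\Gamma(\sigma)$ for all $\varsigma\le\sigma$. Lemma 9 yields

$$\min\{\|\mu_{\theta_1}(x)-\mu_{\theta_0}(x)\|,1\}^2\le C\sqrt d\,\Gamma(\sigma)\,t.$$

Divide by $t$ and take the supremum over $x,\theta_0,\theta_1$ and $t$. ∎

**Remark 4.** The lower bound does not need distinct states to share an input. Shift $f\circ\chi$ by a constant to obtain $g:\mathcal A\to[0,1]$, and let $w_b=b+g/8$ for $b\in\{5/8,3/4\}$. Consider a single state with input $x$ that pays $w_bg$, repeats with probability $2(1-w_b)$, and otherwise leads to a zero-reward absorbing state.

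This MDP is in $\mathfrak M$. Its value gap is $G_b:=J_\varsigma-\bar J_\varsigma=\operatorname{Var}(g)/(8\,\mathbb Ew_b)$. Differentiating gives

$$\nabla\operatorname{Var}(g)=64\big((\mathbb Ew_{3/4})^2\,\nabla G_{3/4}-(\mathbb Ew_{5/8})^2\,\nabla G_{5/8}\big).$$

These MDPs alone therefore give $N_\varsigma(f)\le128\,\Gamma(\sigma)$.

### B.2 Proof of Theorem 6

Some coordinate of $\theta\mapsto\mu_\theta(x)$ has a modulus that is not $o(\sqrt t)$. By boundedness, we can shift and rescale this coordinate to get $h(\theta)=\chi(\mu_\theta(x))$, with $\chi:\mathcal A\to[0,1]$ a 1-Lipschitz function. The modulus of $h$ is not $o(\sqrt t)$.

Suppose the conclusion fails for every $\mathcal M_{f\circ\chi}$. By (4), $N_\sigma(f)\to0$ for each $f\in\mathcal L$. We show that this convergence is uniform in $f$.

**Hölder continuity of $h$.** Consider the bilinear maps $T_{\theta,\sigma}$, for $\theta\in\mathbb R^d$ and $\sigma\le1$, on the Banach space of Lipschitz functions vanishing at $0$. They are bounded at each pair $(f,g)$. For small $\sigma$ this follows from polarization and our supposition, and for the remaining $\sigma$ it follows from (6).

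Two applications of the uniform boundedness principle give $\sup_{f\in\mathcal L,\,\sigma\le1}N_\sigma(f)<\infty$. By Lemma 9 and boundedness of $h$, there is a finite $D>0$ with

$$|h(\theta)-h(\theta')|\le D\|\theta-\theta'\|^{1/2}\quad\text{for all }\theta,\theta'.$$

**A ball of good functions.** Fix $\epsilon>0$. With the supremum metric, $\mathcal L$ is complete and each $N_\sigma$ is continuous. The closed sets

$$\mathcal L_n=\{f\in\mathcal L:\ N_\sigma(f)\le\epsilon\text{ for all }\sigma\le1/n\}$$

cover $\mathcal L$. By Baire's theorem, some $\mathcal L_n$ contains a ball $\{f\in\mathcal L:\|f-f_0\|_\infty\le4\rho\}$, with $f_0\in\mathcal L$ and $\rho>0$.

**Localization.** Take any $f\in\mathcal L$, any $\theta$ and any $\sigma\le1/n$. Let $U=[\mathbb EX-\rho,\mathbb EX+\rho]\cap[0,1]$, and define

$$\tilde f(z)=\int_0^z\big(f'\,\mathbf 1_U+f_0'\,\mathbf 1_{U^c}\big).$$

Then $\tilde f\in\mathcal L$ and $\|\tilde f-f_0\|_\infty\le4\rho$, so $\|T_{\theta,\sigma}(\tilde f,\tilde f)\|\le\epsilon$.

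After subtracting a constant, $f-\tilde f$ vanishes on $U$ and is at most $2$ in absolute value elsewhere. The oscillation of $f+\tilde f$ is at most $2$. By (6) and Bessel's inequality,

$$\|T_{\theta,\sigma}(f,f)-T_{\theta,\sigma}(\tilde f,\tilde f)\|=\|T_{\theta,\sigma}(f-\tilde f,f+\tilde f)\|\le\frac4\sigma\,\mathbb P(X\notin U)^{1/2}.$$

Lemma 10, with $\kappa=D\sqrt\sigma$, bounds the probability by $2\exp(-\rho^2/(5D^2\sigma))$. The right-hand side thus tends to zero uniformly in $f$ and $\theta$.

Since $\epsilon$ was arbitrary, $\sup_{f\in\mathcal L}N_\sigma(f)\to0$. Lemma 9 now shows that $h$ has modulus $o(\sqrt t)$, a contradiction. ∎

## APPENDIX C

### C.1 Proof of Proposition 7

We use the notation of Appendix A.2. With $u'$ an independent copy of $u$, let

$$\Delta_u(s)=\mathbb E_{u'}\|\mu_{\theta+\sigma u}(s)-\mu_{\theta+\sigma u'}(s)\|,\qquad D(u)=\int\Delta_u\,\mathrm d\lambda.$$

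Subdividing segments gives $D(u)\le(1+\sqrt d+\|u\|)\,\omega_1(\sigma)$. By (3),

$$|A_u(s)|\le L_Q\Delta_u(s),\qquad |P_u-\bar P|(s'|s)\le ML_P\Delta_u(s),\qquad \int|P_u-\bar P|(\cdot|s)\,\mathrm d\lambda\le2L_P\Delta_u(s).$$

The density of $d^\pi$ is at most $M$. Hence the signed density $\xi=d^\pi(P_u-\bar P)$ satisfies

$$\|\xi\|_\infty\le M^2L_PD(u),\qquad \|\xi\|_{L^1(\lambda)}\le2ML_PD(u).$$

For $j\ge1$, we have $\|\xi P_u^j\|_\infty\le M\|\xi\|_{L^1(\lambda)}$.

Subtracting the equations $d^u=(1-\gamma)P_0+\gamma d^uP_u$ and $d^\pi=(1-\gamma)P_0+\gamma d^\pi\bar P$ gives

$$d^u-d^\pi=\sum_{j\ge0}\gamma^{j+1}\xi P_u^j.$$

Thus $\|d^u-d^\pi\|_\infty\le2HM^2L_PD(u)$, and

$$|\mathcal R(u)|\le2H^2M^2L_PL_Q\,D(u)^2.$$

Since $\|D^2\|_2\le Cd\,\omega_1(\sigma)^2$, Proposition 1 finishes the proof. ∎

### C.2 Proof of Proposition 8

In both constructions, $\gamma=1/2$ and $J_D(\theta)=J_D(0)+\beta[\theta]$. We will check that $D=\bar J_\sigma-J_\sigma$ satisfies

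$$D\ge0,\qquad D(-8\sigma)\le8\beta\sigma,\qquad D(0)\ge24\beta\sigma.\tag{8}$$

These inequalities suffice. The derivative $\bar J_\sigma'(\theta)=\beta\,\mathbb P(|\theta+\sigma u|<1)$ lies in $[\beta/2,\beta]$ on $[-32\sigma,0]$. Therefore

$$J_\sigma(-8\sigma)-J_\sigma(0)\ge(-8-8+24)\beta\sigma>0,$$

$$J_\sigma(-8\sigma)-J_\sigma(-32\sigma)\ge(12-8)\beta\sigma>0.$$

So the maximum of $J_\sigma$ on $[-32\sigma,0]$ is attained in the interior.

**Part 1.** Take $\mathcal M_f$ with $f(a)=a$. Add $\beta(1+a|a|)$ to the initial reward, with $\beta=1/256$. All rewards, and the logarithms of all nonzero transition probabilities, have Lipschitz derivatives. Since $\mu_\theta|\mu_\theta|=[\theta]$, the objective $J_D$ has the required form. By (4),

$$D(\theta)=\tfrac18\operatorname{Var}(\mu_{\theta+\sigma u}).$$

By symmetry, $D(0)=\frac18\,\mathbb E\min\{\sigma|u|,1\}\ge3\sigma/32$.

The signed square root $q$ satisfies $(q(y)-q(z))^2\le2(y-z)^2/|z|$. For equal signs, this follows by multiplying by the conjugate. For opposite signs, the left side is at most $2|y-z|$, and $|y-z|\ge|z|$. Clipping is 1-Lipschitz, so $D(\theta)\le\sigma^2/(4|\theta|)$. In particular $D(-8\sigma)\le\sigma/32$, which proves (8).

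**Part 2.** The state is $(t,z)$, starts at $(0,0)$, and moves to $(t+1,a)$. Set $\beta=1/2000$. The reward is

- $\beta(1+a)$ at time $0$;
- $1-\min\{(-z)_+,a_+\}$ at time $1$;
- zero afterwards.

The minimum vanishes when the first two actions agree, so $J_D$ has the required form. For independent $u,u'$,

$$D(\theta)=\tfrac12\,\mathbb E\min\big\{(-[\theta+\sigma u])_+,\ [\theta+\sigma u']_+\big\}.$$

Hence

$$D(0)\ge\tfrac\sigma2\,\mathbb P(u\ge1)^2\ge\frac\sigma{80},\qquad D(-8\sigma)\le\tfrac\sigma2\,\mathbb E(u-8)_+\le e^{-32}\sigma.$$

This proves (8). ∎

## APPENDIX D: USEFUL LEMMAS

**Lemma 10 (Concentration).** *Let $F:\mathbb R^d\to\mathbb R$ be measurable, with $|F(u)-F(u')|\le\kappa(1+\|u-u'\|)$. Then, for all $z\in\mathbb R$ and $\rho>0$,*

$$\mathbb Ee^{z(F-\mathbb EF)}\le e^{5z^2\kappa^2/4},\qquad \mathbb P(|F-\mathbb EF|>\rho)\le2e^{-\rho^2/(5\kappa^2)}.$$

*Suppose also that $\mathbb Ee^F=1$. Then $\|e^F-1-F\|_2\le C\kappa^2$ if $\kappa\le1$, and $\|F\|_2\le C\kappa^2$ if $\kappa>1$.*

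*Proof.* The case $\kappa=0$ is immediate. Otherwise, let

$$\tilde F(u)=\inf_{u'}\{F(u')+\kappa\|u-u'\|\}.$$

This function is $\kappa$-Lipschitz, and $0\le F-\tilde F\le\kappa$. Gaussian concentration and Hoeffding's lemma (Boucheron et al., 2013) bound the centered moment generating functions of $\tilde F$ and $F-\tilde F$ by $e^{z^2\kappa^2/2}$ and $e^{z^2\kappa^2/8}$, respectively. Cauchy–Schwarz gives the first inequality, and Chernoff's bound gives the second.

If $\mathbb Ee^F=1$, Jensen's inequality and the case $z=1$ give $-\frac54\kappa^2\le\mathbb EF\le0$. For $\kappa>1$, this yields $\|F\|_2\le C\kappa^2$.

For $\kappa\le1$, the variable $Z=F/\kappa$ has universally bounded mean and sub-Gaussian norm. The claim follows from

$$0\le e^F-1-F\le\kappa^2Z^2e^{|Z|}.\qquad∎$$

**Lemma 11 (Covariance rigidity).** *Let $(\nu_\tau)_{\tau\in[0,1]}$ be probability measures on $[0,1]$, with means $m_\tau$. Suppose the path is continuous in total variation, and any two of its points are at total variation distance at most $1/2$. Suppose also that*

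$$|\operatorname{Cov}_{\nu_\tau}(f,g)-\operatorname{Cov}_{\nu_{\tau'}}(f,g)|\le\eta$$

*for all $\tau,\tau'$ and all 1-Lipschitz $f,g$. Then $|m_\tau-m_{\tau'}|\le288\sqrt\eta$ for all $\tau,\tau'$.*

*Proof.* It suffices to treat $\eta>0$. Write $\mathbb E_\tau$ for expectation over $X\sim\nu_\tau$, and let

$$\rho_\tau=\mathbb E_\tau(X-m_\tau)_+=\mathbb E_\tau(m_\tau-X)_+=\tfrac12\,\mathbb E_\tau|X-m_\tau|.$$

**Case 1: $\rho_\tau\le36\sqrt\eta$ for every $\tau$.** Couple $X\sim\nu_\tau$ and $X'\sim\nu_{\tau'}$ so that they agree with probability at least $1/2$. On that event,

$$|m_\tau-m_{\tau'}|\le|X-m_\tau|+|X'-m_{\tau'}|.$$

Taking expectations gives $\frac12|m_\tau-m_{\tau'}|\le2\rho_\tau+2\rho_{\tau'}\le144\sqrt\eta$.

**Case 2: $\rho:=\rho_{\tau_0}>36\sqrt\eta$ for some $\tau_0$.** Let $m=m_{\tau_0}$. By continuity, there is $b\in(0,m)$ with $\mathbb E_{\tau_0}(b-X)_+=\rho/2$. Define four 1-Lipschitz functions:

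$$f_1(z)=(b-z)_+,\quad f_2(z)=\min\{(m-z)_+,\,m-b\},\quad g_1(z)=(z-m)_+,\quad g_2=m-b-f_2.$$

They satisfy

$$f_1g_1=f_2g_1=f_1g_2=0,\qquad z-m=g_1-f_1-f_2.$$

Consider the continuous functions of $\tau$

$$p_1=\frac2\rho\,\mathbb E_\tau f_1,\qquad p_2=\frac2\rho\,\mathbb E_\tau f_2,\qquad q=\frac1\rho\,\mathbb E_\tau g_1.$$

All three equal $1$ at $\tau_0$. Put $\ell=2(m-b)/\rho$ and $\epsilon=4\eta/\rho^2$, so that $\sqrt\epsilon<1/18$.

When a product of two functions vanishes, their covariance is minus the product of their means. Comparing $\tau$ with $\tau_0$ therefore gives

$$|p_1q-1|\le\frac\epsilon2,\qquad |p_2q-1|\le\frac\epsilon2,\qquad |p_1(\ell-p_2)-(\ell-1)|\le\epsilon.\tag{9}$$

Suppose $p_1\in[\frac12,2]$. The first two inequalities give $q\ge1/4$ and $|p_1-p_2|\le4\epsilon$. The third then gives $|\varphi(p_1)|\le9\epsilon$, where

$$\varphi(p)=p(\ell-p)-(\ell-1).$$

The range of $p_1$ is a closed interval $I$ containing $1$. Let $w$ be the length of $I\cap[\frac12,2]$. The quadratic $\varphi$ has leading coefficient $-1$. Its value at the midpoint of this intersection thus exceeds the average of its endpoint values by $w^2/4$. Hence $w^2/4\le18\epsilon$, and

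$$w<9\sqrt\epsilon<\tfrac12.$$

It follows that $I\subset(\frac12,2)$ and that $|p_1-1|\le9\sqrt\epsilon$ for every $\tau$. By (9), also $|p_2-1|\le10\sqrt\epsilon$ and $|q-1|\le19\sqrt\epsilon$. Finally,

$$|m_\tau-m|=\rho\,\Big|q-\frac{p_1+p_2}2\Big|\le29\rho\sqrt\epsilon=58\sqrt\eta.$$

The triangle inequality completes the proof. ∎
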